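# All stationary values of differential semblance are asymptotically within a fixed factor of the minimum: Arbitrary data, polynomial moveout, limited stretch

Claude

*Autonomous unpublished manuscript*

keywords: *semblance, moveout, stretch, noise*

## ABSTRACT

How bad can a stationary point of differential semblance be when no model fits the data? For hyperbolic moveout with bounded stretch, in the high frequency limit, its value exceeds the global minimum by at most a factor independent of the data. The best such factor is $(1+\kappa)^2/(4\kappa)$, where $\kappa$ is the ratio of the upper and lower bounds on the stretch caused by velocity variation.

Moveout polynomials with several free coefficients have an explicit critical stretch ratio, equal to 2 for quartic moveout. Below it a data-independent factor again exists. Above it there are spurious stationary points, even for noise free data with a suitable smooth taper.

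## INTRODUCTION

Descent methods stop at stationary points, so the reliability of automatic velocity analysis depends on the worst stationary point of its objective. Symes (1999a) analyzed differential semblance for a common midpoint gather with hyperbolic moveout. He showed that if an admissible model explains the data exactly, then every stationary point is a global minimizer in the high frequency limit.

Field gathers do not meet this hypothesis. Multiples and other coherent events can be as strong as the primaries, and their effect on differential semblance is well documented (Symes, 1999b; Mulder and ten Kroode, 2002; Li and Symes, 2007). Later analysis has explained the smoothness of the objective (Stolk and Symes, 2003) and compared it with alternatives (van Leeuwen and Mulder, 2010).

The guarantees known to me treat misfit as a perturbation. For noise $E$, Symes (1999a) bounds stationary values by $O(\|E\|)$, although the minimum is $O(\|E\|^2)$. He closes this gap only on subspaces where the Hessian is uniformly positive, and asks whether it is real. For a single-trace transmission problem, Symes et al. (2022) localize all stationary points of an extended source objective when the noise level is below about 62%.

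I ask a question with no small parameter in it: *for an arbitrary gather, how much worse than the best model can a stationary point be?* The answer is governed by moveout stretch. The following results concern the high frequency form of the objective.

- For hyperbolic moveout with stretch ratio at most $\kappa$, every stationary value is at most $(1+\kappa)^2/(4\kappa)$ times the admissible minimum (Theorem 1). With Symes's uniform mute and a stretch limit of 1.5, the factor is $9/8$. Among models with nondecreasing RMS velocity it is $25/24$.
- This function of $\kappa$ is optimal, both for stationary points and for constrained local minimizers (Theorem 2).
- Let squared traveltime be a polynomial of degree $n$ in squared offset, with independently adjustable coefficients. A data-independent factor exists if the Bézier control points of the moveout curves all increase with zero offset time, at comparable rates (Theorem 3). A model with a strictly decreasing control point is a spurious stationary point for some tapered noise free gather (Theorem 4).
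- Consequently there is a critical stretch ratio. It equals $\infty$, $2$, $3/2$, $19/16$ for $n=1,2,3,4$ (Theorem 5).

Theorem 6 transfers the bounds for stationary points to finite frequency, for $C^\infty$-bounded sets of models. It also answers Symes's question: hyperbolic stationary values are $O(\|E\|^2)$ up to asymptotic error, with no hypothesis on the Hessian.

Several ingredients are borrowed. The hyperbolic argument sharpens Symes's Key Lemma. The Hilbert space step uses a version of the tangential cone condition (Hanke et al., 1995), and its constant is that of the Kantorovich inequality. Constant factor guarantees for misspecified least squares have a precedent in learning theory (Frei et al., 2020). The link between positive Bernstein coefficients and Chebyshev systems is known in geometric design (Mazure, 2011). The main new step is a pointwise comparison between the slope difference of two models, however far apart, and the first order slope perturbations of one of them.

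I first reduce the problem to this comparison, then carry it out for hyperbolic and for higher order moveout. Counterexamples and the critical stretch follow. The last section returns to finite frequency.

## DIFFERENTIAL SEMBLANCE AS A FIT OF SLOPES

Scale offset so that $0\le x\le1$. Write $\xi=x^2$ and $\tau=t_0^2$, where $t_0$ is zero offset time. A *model of order $n$* is a truncated series of the type used by Taner and Koehler (1969),

$$t^2=Y(\tau,\xi)=\tau+c_1(\tau)\xi+\dots+c_n(\tau)\xi^n ,$$

with $c_j$ smooth on $\mathbf R$. For $n=1$ the coefficient $c_1=u$ is the RMS square slowness. Put

$$m=\partial_\tau Y .$$

The usual stretch factor is $\partial t_0/\partial t=t/(t_0m)$. Thus $1/m$ is the stretch in excess of that produced by a constant velocity.

The mute $\phi$ is smooth, takes values in $[0,1]$, and is supported in a compact set $\Omega\subset\{t>0,\ 0\le x\le1\}$. For every model used below, each point of $\Omega$ lies on exactly one moveout curve, labelled $\tau(t,x)$, and $m>0$ there. The slope $dt/dx$ of that curve is

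$$p=\frac xt\,U,\qquad U(t,x)=\partial_\xi Y(\tau(t,x),x^2).$$

With unit amplitudes, the objective of Symes (1999a) for data $S\in L^2(\mathbf R^2)$ is

$$J_0[Y]=\tfrac12\|H\phi(\partial_x+p\,\partial_t)S\|^2,\qquad H=(I-\nabla^2)^{-1/2}.$$

Moving $H$ past the smooth coefficients gives its high frequency form

$$J[Y]=\tfrac12\int_\Omega(f+pg)^2\,d\mu, \tag{1}$$

with $f=\partial_xHS$, $g=\partial_tHS$ and $d\mu=\phi^2dt\,dx$.

Until the last section, *data* means any finite positive measure $\mu$ on $\Omega$ and any $f,g\in L^2(\mu)$. This also covers, without approximation, sampled gathers and the objective with $H$ omitted.

A *variation* is a smooth function $Q(\tau,\xi)$, polynomial of degree at most $n$ in $\xi$, with $Q(\tau,0)=0$. Perturbing $Y$ by $Q$ at a fixed data point gives $\delta\tau=-Q/m$. Hence

$$\delta U=m\,\partial_\xi(Q/m),\qquad \delta p=\frac xt\,\delta U,\qquad \delta J=\int(f+pg)\,g\,\delta p\,d\mu. \tag{2}$$

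No $\tau$ derivative of $Q$ occurs. A model is *stationary* if $\delta J=0$ for every variation.

## FROM ONE MOVEOUT CURVE TO ALL DATA

For $\rho\ge1$ define

$$\eta=\frac{\rho-1}{\rho+1},\qquad K(\rho)=\frac1{1-\eta^2}=\frac{(1+\rho)^2}{4\rho}.$$

**Lemma 1:** Suppose that vectors in a real Hilbert space satisfy $\langle R,V\rangle\ge0$ and $\|D-V\|\le\eta\|D\|+\epsilon$. Then

$$\|R\|\le K(\rho)^{1/2}\|R+D\|+2K(\rho)\epsilon .$$

**Proof:** The hypotheses give $\langle R,D\rangle\ge-\|R\|(\eta\|D\|+\epsilon)$. Therefore

$$\|R+D\|^2\ge\|R\|^2-2\eta\|R\|\|D\|+\|D\|^2-2\epsilon\|R\|\ge(1-\eta^2)\|R\|^2-2\epsilon\|R\| .$$

So $\|R\|(\|R\|-2K\epsilon)\le K\|R+D\|^2$, which implies the claim. **Q.E.D.**

Let $Y^*$ be a competing model, not assumed to fit the data, and write $e=U^*-U$. Say that $Y$ *tracks $Y^*$ with ratio $\rho$* if, for each moveout curve of $Y$, some variation makes $\delta U$ lie between $e$ and $\rho e$ at every point of that curve in $\Omega$. This property does not involve the data.

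**Lemma 2:** If $Y$ tracks $Y^*$ with ratio $\rho$, then for each $\epsilon>0$ some variation satisfies

$$|p^*-p-\delta p|\le\eta\,|p^*-p|+\epsilon\quad\text{on }\Omega. \tag{3}$$

If $Y$ is also stationary, then $J[Y]\le K(\rho)J[Y^*]$.

**Proof:** For the curve $\tau_1$, take the polynomial $Q(\tau_1,\cdot)$ supplied by the definition, multiply it by $2/(1+\rho)$, and regard it as a variation independent of $\tau$. It satisfies (3) on that curve with $\epsilon=0$. By continuity and compactness of $\Omega$, it satisfies (3) with the given $\epsilon$ on all nearby curves.

Combine finitely many such variations with a partition of unity in $\tau$. By (2), the resulting $\delta p$ is the corresponding convex combination, so (3) holds on all of $\Omega$.

Now apply Lemma 1 in $L^2(\mu)$ with $R=f+pg$, $D=(p^*-p)g$ and $V=g\,\delta p$, and let $\epsilon\to0$. **Q.E.D.**

There is also a one-sided version. Suppose a single variation has $\delta U=he$ on all of $\Omega$, with $h>0$ and $\sup h\le\rho\inf h$. A positive multiple of it satisfies (3) with $\epsilon=0$. The conclusion then needs only $\delta J\ge0$ for that variation.

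## MUTES AND ADMISSIBLE MODELS

Take $n=1$, so that $Y=\tau+u(\tau)\xi$. Fix constants $0<u_{\min}<u_{\max}$ and $0<\alpha\le1\le\beta$, and put $\kappa=\beta/\alpha$. The admissible set $\mathcal A$ consists of the smooth $u$ with $u_{\min}\le u\le u_{\max}$ such that, for each $(t,x)\in\Omega$,

$$\alpha\le1+x^2u'(s)\le\beta\quad\text{for all } s\in I(t,x)=[\,t^2-x^2u_{\max},\ t^2-x^2u_{\min}\,]. \tag{4}$$

Every solution of $s+x^2u(s)=t^2$ lies in $I(t,x)$, and by (4) there is exactly one.

This includes the setting of Symes (1999a). He assumes $|du/dt_0|\le L$ and mutes so that

$$t\le C_{\rm stretch}\left(t_--\tfrac12x^2L\right),\qquad t_-=\sqrt{t^2-x^2u_{\max}} .$$

For $s\in I(t,x)$ this gives

$$x^2|u'(s)|\le\frac{x^2L}{2t_-}\le1-\frac1{C_{\rm stretch}} .$$

So (4) holds with $\kappa=2C_{\rm stretch}-1$. For nondecreasing RMS velocities $u'\le0$, and it holds with $\kappa=C_{\rm stretch}$.

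## GLOBAL ANALYSIS FOR HYPERBOLIC MOVEOUT

Let $u,u^*\in\mathcal A$. Take two points on the curve $\tau$ of $u$, with $0\le\xi_1<\xi_2$. The second belongs to $\Omega$. The first either belongs to $\Omega$ or has $\xi_1=0$. If $s_i$ labels the curve of $u^*$ through point $i$, then

$$e_i=u^*(s_i)-u(\tau),\qquad s_i=\tau-\xi_ie_i .$$

Let $\ell$ be the mean of $u^{*\prime}$ between $s_1$ and $s_2$, or its value there if they coincide. The relation $e_1-e_2=\ell(s_1-s_2)$ becomes

$$(1+\xi_1\ell)\,e_1=(1+\xi_2\ell)\,e_2. \tag{5}$$

Along the curve,

$$I=[\,\tau-\xi(u_{\max}-u(\tau)),\ \tau+\xi(u(\tau)-u_{\min})\,].$$

These intervals increase with $\xi$, so $\tau$, $s_1$ and $s_2$ all lie in the interval of the second point. By (4), both $r^*=1+\xi_2\ell$ and $r=1+\xi_2u'(\tau)$ lie in $[\alpha,\beta]$.

Formula (2) reads $\delta U=\delta u/(1+\xi u')$. With $\theta=\xi_1/\xi_2$, it and (5) give

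$$e_1=\psi_\theta(r^*)\,e_2,\qquad\delta U_1=\psi_\theta(r)\,\delta U_2,\qquad\psi_\theta(r)=\frac r{1-\theta+\theta r}. \tag{6}$$

The function $\psi_\theta$ is increasing and $\psi_\theta(r)/r$ is nonincreasing. Any two of its values on $[\alpha,\beta]$ therefore have ratio at most $\kappa$.

Choose $\delta u=u^*-u$, so that $\delta U=e$ at zero offset. The case $\theta=0$ of (6) gives

$$\delta U=he\ \text{ on }\Omega,\qquad\kappa^{-1}\le h\le\kappa. \tag{7}$$

This is a quantitative form of Symes's Key Lemma.

If $\delta u(\tau)=0$, then $e$ vanishes along the curve. Otherwise the general case of (6) shows that any two values of $h$ on the curve have ratio at most $\kappa$. Dividing $\delta u$ by the least of these values shows that $u$ tracks $u^*$ with ratio $\kappa$. Lemma 2, and its one-sided version applied to (7), now yield

**Theorem 1:** For any data, every stationary point $u\in\mathcal A$ satisfies

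$$J[u]\le\frac{(1+\kappa)^2}{4\kappa}\,\inf_{\mathcal A}J .$$

If instead $u$ belongs to a convex set $\mathcal C\subset\mathcal A$, and $\delta J\ge0$ in every direction $u^*-u$ with $u^*\in\mathcal C$, then $J[u]\le K(\kappa^2)\inf_{\mathcal C}J$.

The second statement covers spline parametrizations of $u$ and active bounds.

## THE FACTOR CANNOT BE IMPROVED

Assume $\kappa>1$. Let $\mathcal A_0$ consist of the smooth $u$ with $u_{\min}\le u\le u_{\max}$ and $\alpha\le1+u'\le\beta$ everywhere. It is contained in $\mathcal A$ for every $\Omega$. Local minimizers refer to the uniform norm.

**Theorem 2:** For any data, every local minimizer $u$ of $J$ on $\mathcal A_0$ satisfies $J[u]\le K(\kappa)\inf_{\mathcal A_0}J$. No smaller constant is valid for all $\Omega$ and all data, either for these local minimizers or for the stationary points in $\mathcal A_0$.

The proof, and the next section, use the function

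$$A_r(\xi)=\frac{r-1}{1+(r-1)\xi}.$$

It increases with $r>0$, and $\int_0^1(A_\beta-A_\alpha)\,d\xi=\log\kappa$.

**Proof:** *Upper bound.* Choose $\xi_0$ with $\int_0^{\xi_0}(A_\beta-A_\alpha)=\frac12\log\kappa$. A model is determined by its slope $U$ at $\xi_0$, viewed as a function of $y=Y(\tau,\xi_0)$, because $\tau=y-\xi_0U(y)$. The constraints of $\mathcal A_0$ say that $U$ and $d\tau/dy=1/(1+\xi_0u')$ lie in fixed intervals. They are therefore convex in this description.

Linear interpolation of $U(y)$ thus gives a path in $\mathcal A_0$ from $u$ to any $u^*\in\mathcal A_0$, continuous in the uniform norm. Its initial variation has $\delta J\ge0$, and $\delta U=e$ at $\xi_0$. For models in $\mathcal A_0$, identity (5) holds at all offsets, with $1+\ell\in[\alpha,\beta]$. Applied at $\xi$ and $\xi_0$, it gives $\delta U=he$ with

$$|\log h|=\left|\int_{\xi_0}^{\xi}\left(A_{1+\ell}-A_{1+u'(\tau)}\right)\right|\le\tfrac12\log\kappa .$$

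The one-sided version of Lemma 2 applies with $\rho=\kappa$.

*Examples.* Fix $\bar u\in(u_{\min},u_{\max})$ and $0<\theta<1$. Take the two points $\xi=\theta$ and $\xi=1$ on the hyperbola $t^2=1+\bar u\xi$. For $u\in\mathcal A_0$, let $e_i$ be the value of $U-\bar u$ at point $i$. Applying (6) to the pair $\bar u,u$ gives $e_1=\psi_\theta(r)e_2$ for some $r\in[\alpha,\beta]$.

Every sufficiently small pair of this form occurs. Take $u(s)=\bar u+re_2+(r-1)(s-1)$ near $s=1$, and flatten it smoothly farther away.

Near the origin, the vectors

$$\mathbf y=\left(e_1/\sqrt{\psi_\theta(\alpha)\psi_\theta(\beta)},\ e_2\right)$$

therefore fill two opposite wedges. Their opening angle $\omega<\pi/2$ satisfies

$$\cos^{-2}\omega=K\big(\psi_\theta(\beta)/\psi_\theta(\alpha)\big),$$

which tends to $K(\kappa)$ as $\theta\to0$. Measure angles so that the wedges are $[0,\omega]$ and $[\pi,\pi+\omega]$.

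For any vector $\mathbf q$, unit masses at the two points and suitable values of $f,g$ give $J=\frac12|\mathbf y-\mathbf q|^2$. Take $\mathbf q$ small and nonzero, at angle $\pi/2+\vartheta$ with $0\le\vartheta<\omega$. Its distance from the first wedge is $|\mathbf q|\cos(\omega-\vartheta)$. Its distance from the second is $|\mathbf q|\cos\vartheta$.

If $\vartheta>0$, the nearest point of the second wedge is not the vertex, so any model realizing it is a local minimizer. The ratio of its value to the minimum tends to $\cos^{-2}\omega$ as $\vartheta\to0$.

If $\vartheta=0$, take the model above with $e_2=0$, and with the extreme value of $r$ belonging to the edge at angle 0. By (6), every variation moves $\mathbf y$ to first order along that edge, orthogonally to $\mathbf q$. The model is stationary, and its ratio is exactly $\cos^{-2}\omega$. **Q.E.D.**

Since $\mathbf q$ can be arbitrarily small, the worst case already occurs for data whose dips are arbitrarily close to those of a constant velocity.

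## HIGHER ORDER MOVEOUT

For $n\ge2$ the slope error $e$ can change sign along a curve, and a tracking variation must vanish wherever $e$ does. The right coordinates for this problem are the Bézier control points $b_j$, defined by

$$Y(\tau,\xi)=\sum_{j=0}^nb_j(\tau)B^n_j(\xi),\qquad B^n_j=\binom nj\xi^j(1-\xi)^{n-j}.$$

Here $b_0=\tau$. Let $\mathcal A_n(\alpha,\beta)$ be the set of models with

$$\alpha\,b_j'(\tau)\le b_{j+1}'(\tau)\le\beta\,b_j'(\tau)\qquad(0\le j<n,\ \tau\in\mathbf R). \tag{8}$$

For $n=1$ this is the condition $\alpha\le1+u'\le\beta$.

**Key Lemma:** Every $Y\in\mathcal A_n(\alpha,\beta)$ tracks every $Y^*\in\mathcal A_n(\alpha,\beta)$ with ratio $\kappa^{n^2}$, where $\kappa=\beta/\alpha$.

**Proof of Key Lemma:** Fix a curve $\tau$ of $Y$.

*Step 1: a triangular linear system.* Let $P(s,\xi)$ be either of the functions

$$Y^*(s,\xi)-Y(\tau,\xi)\qquad\text{or}\qquad Q(\xi)+s\,m(\tau,\xi), \tag{9}$$

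where $Q$ has degree at most $n$ and $Q(0)=0$. For $0\le k\le n$, let $P_k$ be the polynomial in $\xi$ whose coefficients in the basis $B^k_j$ are the first $k+1$ control points of $P$. Put $M_k=\partial_sP_k$. The recursion and derivative formulas for Bernstein polynomials give

$$\xi\,\partial_\xi P_k=k(P_k-P_{k-1}). \tag{10}$$

They also give

$$M_k=(1-\xi)M_{k-1}+\xi\tilde M,\qquad\partial_\xi M_k=k(\tilde M-M_{k-1}),$$

where $\tilde M$ is formed like $M_{k-1}$ from the control points with index raised by one. By (8), $\alpha M_{k-1}\le\tilde M\le\beta M_{k-1}$. Hence $M_k\ge\alpha^n$, and $a_k=\partial_\xi M_k/M_k$ satisfies

$$kA_\alpha\le a_k\le kA_\beta,\qquad kM_{k-1}/M_k=k-\xi a_k. \tag{11}$$

Also $M_0=1$ and $a_0=0$.

Each equation $P_k(s,\xi)=0$ has a unique solution $s_k(\xi)$, smooth on $[0,1]$. Define

$$e_k(\xi)=(\partial_\xi P_k)(s_k(\xi),\xi).$$

Then $e_0=0$ and $s_k'=-e_k/M_k$. In the first case of (9), $e_n=e$. In the second, $s_n=-Q/m$ and $e_n=\delta U$.

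By (10), $\xi e_k=-kP_{k-1}(s_k,\xi)$. Differentiate this and use (11):

$$e_k+\xi e_k'=-k(\partial_\xi P_{k-1})(s_k,\xi)+\big(k-\xi a_k(s_k,\xi)\big)e_k .$$

Let $\bar a_{k-1}(\xi)$ be the mean of $a_{k-1}$ over the segment from $s_{k-1}$ to $s_k$, with weight $M_{k-1}$. Parametrizing the segment by $[0,1]$ shows that this mean is defined and continuous even where the endpoints coincide. Since $P_{k-1}(s_{k-1},\xi)=0$,

$$(\partial_\xi P_{k-1})(s_k,\xi)-e_{k-1}=\int_{s_{k-1}}^{s_k}a_{k-1}M_{k-1}\,ds=\bar a_{k-1}P_{k-1}(s_k,\xi)=-\frac{\xi\,\bar a_{k-1}e_k}k .$$

Combining the last two displays,

$$e_k'=\left(\frac{k-1}\xi+\gamma_k\right)e_k-\frac k\xi\,e_{k-1},\qquad\gamma_k=\bar a_{k-1}-a_k(s_k,\xi).$$

The substitution $e_k=(-1)^kk!\,\xi^{k-1}v_k$ turns this into

$$v_k'=\gamma_kv_k+\xi^{-2}v_{k-1},\qquad v_0=0,\qquad0<\xi\le1. \tag{12}$$

Write $\gamma_k^*$ for the coefficients in the first case of (9), and $\gamma_k$ for those in the second. The latter do not depend on $Q$, because there $M_k$ is independent of both $Q$ and $s$. By (11), $|\gamma_k-\gamma_k^*|\le(2k-1)(A_\beta-A_\alpha)$. Therefore

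$$\Delta:=\sum_{k=1}^n\int_0^1|\gamma_k-\gamma^*_k|\,d\xi\le n^2\log\kappa. \tag{13}$$

Let $G^*$ and $G$ be the spaces of last components $v_n$ of all solutions of (12), for the two sets of coefficients. Each has dimension at most $n$. The map $Q\mapsto\delta U$ is injective, since $\delta U=0$ forces $Q/m$ to equal its value 0 at $\xi=0$. So variations produce *every* element of $G$.

It remains to prove that for each $v^*\in G^*$, some $v\in G$ lies between $v^*$ and $\exp(\Delta)\,v^*$ on $(0,1]$.

*Step 2: comparison of determinants.* I use the classical iterated integral representation of a Chebyshev system (Karlin and Studden, 1966). Put $w_k=\exp\int_0^\xi\gamma_k$. The $k$th components of solutions of (12) are spanned by $w_k$ and the functions

$$w_k(\xi)\int_1^\xi\frac{v(y)\,dy}{y^2w_k(y)},$$

where $v$ runs through the $k-1$ spanning functions of the previous level.

Let $D_k(z_1,\dots,z_k)$ be the determinant of the values of these $k$ functions at the points $z_i$. Then $D_1=w_1$. For $z_1<\dots<z_k$, factor $w_k(z_i)$ from each row and subtract consecutive rows. The result is

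$$D_k(z)=\int_{z_1}^{z_2}\!\!\cdots\int_{z_{k-1}}^{z_k}\exp\left(\int_\Sigma\gamma_k\right)D_{k-1}(y)\prod_{i=1}^{k-1}\frac{dy_i}{y_i^2},$$

where $\Sigma=[0,z_1]\cup[y_1,z_2]\cup\dots\cup[y_{k-1},z_k]$. The same formula holds for $D_k^*$. By induction both determinants are positive, and

$$\exp(-\Delta_-)\le D_n/D_n^*\le\exp\Delta_+,\qquad\Delta_\pm=\sum_k\int_0^1(\gamma_k-\gamma_k^*)_\pm. \tag{14}$$

Here $\Delta_++\Delta_-=\Delta$. In particular, no nonzero element of $G$ or $G^*$ has $n$ distinct zeros.

If $v^*$ vanishes at $n-1$ distinct points $z_i$, it is a multiple of $D_n^*(z_1,\dots,z_{n-1},\cdot)$. By (14), the same multiple of $\exp(\Delta_-)D_n(z_1,\dots,z_{n-1},\cdot)$ is the required $v$.

*Step 3: general $v^*$.* Fix a finite set $Z\subset(0,1]$ with at least $n$ points. Consider the elements of $G^*$ which, at each point of $Z$, either vanish or have the same nonzero sign as $v^*$. They form a pointed polyhedral cone in an $n$-dimensional space.

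So $v^*$ is a finite sum of generators of extreme rays. Each generator has $n-1$ independent active constraints, and hence vanishes at $n-1$ points of $Z$. This is the conformal decomposition of Rockafellar (1969).

Apply Step 2 to each summand and add the results. There is no cancellation on $Z$, so the sum lies between $v^*$ and $\exp(\Delta)\,v^*$ there.

Finally, let $Z$ increase to a dense set. The elements of $G$ just constructed are bounded at $n$ fixed points, so a subsequence converges in $G$. Its limit has the required property on $(0,1]$. The corresponding $\delta U$ lies between $e$ and $\exp(\Delta)\,e$, also at $\xi=0$ by continuity. Now use (13). **Q.E.D.**

With Lemma 2 this proves

**Theorem 3:** For any order $n$ and any data, every stationary point $Y\in\mathcal A_n(\alpha,\beta)$ satisfies

$$J[Y]\le K(\kappa^{n^2})\inf_{\mathcal A_n(\alpha,\beta)}J .$$

In particular, if a model in this set fits the data exactly, then every stationary point in the set does.

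I do not know the best constant for $n\ge2$. The theorem treats the $c_j$ as independent, as in a higher order moveout scan. It does not cover optimization in which all of them are computed from one interval velocity.

## WHEN A CONTROL POINT DECREASES

Moveout curves can stay disjoint while an interior control point moves backwards. In that case no factor is valid for all data.

**Theorem 4:** Let $Y$ be a model with $m$ bounded below by a positive constant. Suppose that $Y(\tau_1,\cdot)>0$ on $[0,1]$ and that $b_l'(\tau_1)<0$ for some $l$. Then there are a model $Y^*$ of the same order with constant coefficients, and a smooth compactly supported function $\Psi$, such that $Y$ is stationary for

$$J=\tfrac12\iint\Psi^2(p-p^*)^2\,dt\,dx ,$$

although $J[Y]>0=J[Y^*]$.

**Proof:** Work first on the curve $\tau_1$. Since $b_0'$ and $b_n'$ are values of $m$, we have $0<l<n$. Put

$$Q_0=\sum_{j\ge l}b_j'B^n_j,\qquad F_0=Q_0/m .$$

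Then $F_0$ vanishes to order $l$ at 0, and $1-F_0$ vanishes to order at least $n-l+1$ at 1. Moreover $F_0<0$ just to the right of 0. So $F_0'$ is negative at some $\xi_-\in(0,1)$ and positive at some $\xi_+\in(0,1)$.

For small $d>0$, let $Z$ consist of the $n-1$ points $id$ $(1\le i<l)$ and $1-id$ $(1\le i\le n-l)$. For $Q$ of degree at most $n$, impose on $F=Q/m$ the conditions

$$F(0)=0,\qquad F(1)=1,\qquad F'=0\ \text{ on }Z .$$

Write the conditions on each cluster of $Z$ as divided differences of $F'$. As $d\to0$ the system tends to the Hermite conditions just stated for $F_0$. That limit is nonsingular, because a solution $Q$ of the homogeneous system has $n+1$ zeros counted with multiplicity. So for small $d$ there is a unique solution $Q_d$, and $Q_d\to Q_0$.

Fix $d$ so small that $\xi_\pm\in(ld,\,1-(n-l)d)$ and $(Q_d/m)'$ has opposite signs at these two points. Put $\Pi(\xi)=\prod_{z\in Z}(\xi-z)$.

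For every nonzero $Q$ with $Q(0)=0$, the product $\Pi\,\delta U$ takes both signs on $(d/2,1-d/2)$. Otherwise $\delta U$ would vanish at the simple zeros of $\Pi$, and $Q$ would be a nonzero multiple of $Q_d$. But then $\delta U$ has opposite signs at $\xi_\pm$, where $\Pi$ has the same sign.

For any $\epsilon>0$ define

$$Y^*(s,\xi)=s-\tau_1+Y(\tau_1,\xi)+\epsilon\int_0^\xi\Pi .$$

Then $e=\epsilon\Pi$ on the curve $\tau_1$. Let $\zeta(x)$ be smooth on $[0,1]$ and nonzero exactly where $d/2<x^2<1-d/2$. Integrating along the curve $\tau$, set

$$\Phi(\tau,Q)=\int\zeta^2\exp\big((p^*-p)\,\delta p[Q]\big)\,dx .$$

By the sign property, $\Phi(\tau_1,\cdot)$ has positive definite Hessian and tends to infinity along every ray. It therefore has a nondegenerate minimizer. The implicit function theorem continues this to a smooth family $\hat Q(\tau)$ of critical points near $\tau_1$. Criticality says that

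$$\int\zeta^2\exp\big((p^*-p)\,\delta p[\hat Q]\big)\,(p^*-p)\,\delta p[Q]\,dx=0\quad\text{for every }Q .$$

Take a smooth cutoff $\chi$ supported near $\tau_1$, with $\chi(\tau_1)=1$, and define

$$\Psi=\chi(\tau)\,\zeta(x)\,(2t/m)^{1/2}\exp\big(\tfrac12(p^*-p)\,\delta p[\hat Q]\big).$$

Since $d\tau=(2t/m)\,dt$, every first variation of $J$ vanishes curve by curve. Finally $J[Y]>0$ because $\Pi\not\equiv0$. **Q.E.D.**

These examples are stationary points. I do not claim that they are local minimizers.

## THE CRITICAL STRETCH

The last two theorems can be restated in terms of stretch alone. Let $\mathcal S_n(\sigma)$ be the set of models of order $n$ with $m>0$ and

$$\max_{0\le\xi\le1}m(\tau,\xi)\le\sigma\min_{0\le\xi\le1}m(\tau,\xi)\quad\text{for all }\tau .$$

The link is the condition number of the Bernstein basis (Lyche, 1978). A polynomial of degree at most $n$, bounded by 1 in modulus on $[0,1]$, has control points bounded in modulus by

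$$\Lambda_n=\max_j\binom{2n}{2j}\Big/\binom nj .$$

The bound is attained by the Chebyshev polynomial

$$\mathcal T_n(\xi)=\cos\big(2n\arccos\sqrt\xi\big)=\sum_j(-1)^{n-j}\binom{2n}{2j}\xi^j(1-\xi)^{n-j}.$$

To check this, interpolate at its extrema $z_0<\dots<z_n$. Expanding each factor as $\xi-z=(1-z)\xi-z(1-\xi)$ shows that the $j$th control point of the $i$th Lagrange polynomial is zero or has sign $(-1)^{i+j}$. Alternating values therefore maximize the modulus of every control point.

Put $\epsilon=(\sigma-1)/(\sigma+1)$. For a model in $\mathcal S_n(\sigma)$, each $m(\tau,\cdot)$ is a positive multiple of $1+\epsilon q$, with $q$ a polynomial and $|q|\le1$. If $\epsilon\Lambda_n<1$, it follows that

$$\mathcal S_n(\sigma)\subset\mathcal A_n(1/\beta,\beta),\qquad\beta=\frac{1+\epsilon\Lambda_n}{1-\epsilon\Lambda_n}.$$

If $\epsilon\Lambda_n>1$, one of $1\pm\epsilon\mathcal T_n$ has a negative control point. Normalize it to a polynomial $m$ with $m(0)=1$. Theorem 4 applies to $Y=1+\xi+(\tau-1)m(\xi)$ at $\tau_1=1$, and both $Y$ and $Y^*$ lie in $\mathcal S_n(\sigma)$. This proves

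**Theorem 5:** Let $\sigma_n=(\Lambda_n+1)/(\Lambda_n-1)$, with $\sigma_1=\infty$.

- If $\sigma<\sigma_n$, then for all data every stationary point in $\mathcal S_n(\sigma)$ has value at most $K(\beta^{2n^2})\inf_{\mathcal S_n(\sigma)}J$, with $\beta$ as above.
- If $\sigma>\sigma_n$, then for some smoothly weighted data the minimum over $\mathcal S_n(\sigma)$ is zero, and this set contains a stationary point of positive value.

The case $\sigma=\sigma_n$ is not treated here. The first values are $\sigma_2=2$, $\sigma_3=3/2$ and $\sigma_4=19/16$. Summing the binomial coefficients shows that $\Lambda_n\ge2^{n-1}$, so the margin $\sigma_n-1$ shrinks exponentially with the order. The hyperbola is the only truncation for which every finite stretch ratio is safe.

## FINITE FREQUENCY AND NOISE

Return to $J_0$. For nonzero $S\in L^2$, the number $\lambda=\|HS\|/\|S\|$ measures the dominant wavelength.

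For smooth $q$, the operator $[H,\phi q]\partial_t$ is pseudodifferential of order $-1$ (Taylor, 1981). With $\mathcal Lq=H\phi q\,\partial_tS$ and $g=\partial_tHS$, this means

$$\|\mathcal Lq-\phi qg\|\le C\lambda\|S\|, \tag{15}$$

with $C$ uniform when $\phi q$ ranges over a $C^\infty$-bounded set. The analogous estimate holds for $\partial_x$, which justifies (1).

Suppose that a variation satisfies (3). Since $\|g\|\le\|S\|$, two applications of (15) give

$$\|\mathcal L(p^*-p)-\mathcal L\,\delta p\|\le\eta\|\mathcal L(p^*-p)\|+(\epsilon+C\lambda)\|S\| .$$

Whenever $\delta J_0\ge0$ for this variation, Lemma 1 applies with

$$R=H\phi(\partial_x+p\,\partial_t)S,\qquad D=\mathcal L(p^*-p),\qquad V=\mathcal L\,\delta p .$$

Let both models range over an admissible set $\mathcal B$ that is bounded in $C^\infty$. Its closure is admissible, and is compact in the topology of $C^\infty$ convergence on compact sets. A variation satisfying (3) for one pair of models satisfies it with $2\epsilon$ for all nearby pairs. So for given $\epsilon$ finitely many variations suffice, and $C$ is uniform.

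In the hyperbolic case the variations (7) are themselves $C^\infty$-bounded and permit $\epsilon=0$. After renaming constants, we have

**Theorem 6:** Let $\mathcal B$ be a $C^\infty$-bounded subset of $\mathcal A$, with $K=K(\kappa)$, or of $\mathcal A_n(\alpha,\beta)$, with $K=K(\kappa^{n^2})$. For each $\epsilon>0$ there is $C_\epsilon$, independent of $S$, such that every stationary point $Y\in\mathcal B$ of $J_0$ satisfies

$$J_0[Y]^{1/2}\le\Big(K\inf_{\mathcal B}J_0\Big)^{1/2}+(\epsilon+C_\epsilon\lambda)\|S\| .$$

For $\mathcal B\subset\mathcal A$, the inequality also holds with $\epsilon=0$ and $K=K(\kappa^2)$.

Now take $\mathcal B\subset\mathcal A$ and $S=S^*+E$. Suppose that near $\Omega$ the signal $S^*$ is constant along the curves of some $u^*\in\mathcal B$, and let $E\in L^2$ be arbitrary. Then $J_0[u^*]\le C\|E\|^2$ and $\lambda\|S\|\le\|HS^*\|+\|E\|$. The last statement of Theorem 6 gives

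**Corollary:** For such data, every stationary point $u\in\mathcal B$ of $J_0$ satisfies

$$J_0[u]\le C\left(\|E\|^2+\|HS^*\|^2\right).$$

The second term is quadratic in the wavelength of the signal. So the anomalously large stationary values contemplated by Symes (1999a) do not occur.

The counterexamples are limits of actual gathers. Let $S=a\cos(N\Theta)$, where $a$ is smooth with compact support and $\Theta$ is smooth with $\partial_t\Theta\ne0$. Put $\bar p=-\partial_x\Theta/\partial_t\Theta$. As $N\to\infty$,

$$\nabla HS=-a\frac{\nabla\Theta}{|\nabla\Theta|}\sin(N\Theta)+O(N^{-1})\quad\text{in }L^2 .$$

Hence $J_0$ and each of its first variations converge to those of

$$\frac14\iint\frac{\phi^2a^2}{1+\bar p^2}\,(p-\bar p)^2\,dt\,dx .$$

Two such events, concentrating at two points, reproduce the examples of Theorem 2 in the limit. For Theorem 4, take $\Theta=\tau^*(t,x)$, take $a$ constant near $\Omega$, and choose $\phi$ proportional to $|\Psi|(1+p^{*2})^{1/2}$, with $\chi$ and $\zeta$ nonnegative. These data are noise free. In both cases stationarity is asserted for the limiting objective.

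All of these bounds concern the value of the objective. Strong multiples can still pull the global minimizer away from the velocity of the primaries. For hyperbolic moveout with modest stretch, however, Theorem 1 shows that a global search can lower the asymptotic objective only slightly below its value at any stationary point.
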